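# Reusing Common Randomness in Symmetric Private Information Retrieval from Coded Storage with Colluding Servers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much common randomness is needed to run *symmetric private information retrieval* (SPIR) many times on one coded database. The database has $K$ files stored on $N$ servers, any $T$ of which may collude. Each of $r$ users retrieves one file in one round. The users generate their queries independently, and an answer does not depend on other users' queries. Even after pooling their views, the users must learn nothing about the files that none of them requested.

For an $(N,M)$-MDS code, Wang and Skoglund showed that one retrieval by a linear scheme, with query-independent masks, needs $\frac{M+T-1}{N-M-T+1}$ file lengths of randomness. We show that the minimum over all schemes, with unrestricted download, is
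$$\frac{T}{N-T}\,r+\left(\frac{N(M-1)}{M(N-1)}+o(1)\right)K$$
file lengths, for fixed $N$ as $K\to\infty$ and $r/K\to\infty$. The cost of coding is thus paid only once. For any linear storage code, this one-time cost equals the code's rate of communication for omniscience, up to $o(K)$. For generalized Reed–Solomon storage with $N\ge M+T$, the recurring cost $\frac{T}{N-T}$ is attained at the Wang–Skoglund download rate, with a one-time cost of $K$. For MDS storage with $N\ge M+T$, linear schemes gain nothing from reuse, and no scheme improves on their cost by a constant factor when $N$ is fixed and $r=o(K)$.

## I. Introduction

In private information retrieval (PIR), a user downloads a file from several servers while hiding which file it is [1]. Symmetric PIR also protects the other files from the user, and for this the servers must share randomness that the user does not know [2]. This randomness has to be distributed secretly in advance. If every retrieval needs a new portion, its amount limits how many retrievals the system can serve.

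For replicated storage without collusion, Sun and Jafar [3] found the optimal download and showed that $\frac1{N-1}$ file lengths of randomness are necessary and sufficient. Later works consider a user who requests several files at once [4], a user who knows part of the randomness [5], and storage described by a graph [6].

For $(N,M)$-MDS coded storage with $T$ colluding servers, Wang and Skoglund [7] built on the scheme of [8]. They obtained the rate $1-\frac{M+T-1}{N}$ and the randomness threshold $\frac{M+T-1}{N-M-T+1}$ for linear schemes; see also [9], [10]. For $T=1$, Wang, Sun and Skoglund [11] found the capacity with fully shared randomness, which approaches the same rate as $K$ grows. Recent results on the non-symmetric problem appear in [12], [13]. All of these works treat a single request. The threshold of [7] grows quickly with $M$, which suggests that coding makes every retrieval much more expensive. Yet the converse in [7] argues that the user need not learn anything about the randomness, so one may ask how much of it a retrieval really uses up.

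In this work, we answer that question when the number of retrievals is much larger or much smaller than the number of files. In the long run a retrieval uses up $\frac{T}{N-T}$ file lengths, for every linear storage code. The code determines only a one-time cost. Up to lower-order terms, this cost is the amount the servers would have to broadcast for each of them to learn the whole database. That quantity was introduced by Csiszár and Narayan [14] in the study of secret key agreement.

The proofs draw on several earlier ideas. Padding a database and retrieving the pad separately goes back to [15], [16]. Optimal linear broadcasts for omniscience are known [17]. The main converse uses the copy argument of Zhang and Yeung [18], in a manner close to the extraction of common information in [19].

## II. Model

### A. Notations

We write $[m:n]$ for $\{m,\dots,n\}$ and $X_{\mathcal I}$ for $(X_i)_{i\in\mathcal I}$. All random variables take finitely many values. Entropies, and logarithms of set sizes, are measured in file lengths. We assume $K\ge2$ and $1\le T<N$, and put
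$$d=\frac1{N-T},\qquad t=M+T-1 .$$

### B. Problem Description

**Database:** The files $W=(W_1,\dots,W_K)$ are independent and uniform over $\mathbb F_q^L$, so $H(W_k)=1$.

**Storage:** Server (node) $n$ stores $D_n$, and $D_{[1:N]}$ determines $W$. A *linear storage code* cuts the database into stripes and applies the same fixed linear maps to each stripe. By *MDS storage* we mean the case of [7] in which each file is a matrix with $M$ columns and each row is encoded by one linear $(N,M)$-MDS code. If this code is a generalized Reed–Solomon code, we speak of *GRS storage*.

**User queries:** There are $r$ sessions. The user of session $i$ has private randomness $U_i$. To request file $k$, it sends node $n$ a query $Q_{i,n}^{[k]}$ determined by $k$ and $U_i$. We write $U=U_{[1:r]}$.

**Node common randomness:** The nodes share one random variable $S$, which must serve all $r$ sessions. The variables $W,S,U_1,\dots,U_r$ are independent.

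**Node answers:** The answer $A_{i,n}^{[k]}$ is an arbitrary function of $i$, $Q_{i,n}^{[k]}$, $D_n$ and $S$. Following [7], we call a scheme *linear* if each answer is a fixed-length vector of inner products of query vectors with $D_n$, plus a mask $S_{i,n}$ that is a function of $S$ alone.

**$T$-private SPIR:** Three conditions are imposed.

- *Correctness:* $U_i$ and $A^{[k]}_{i,[1:N]}$ determine $W_k$.
- *User-privacy:* for $|\mathcal T|\le T$, the distribution of $Q^{[k]}_{i,\mathcal T}$ does not depend on $k$.
- *Database-privacy:* for all requests $k_1,\dots,k_r$, the files outside $\mathcal K=\{k_1,\dots,k_r\}$ are jointly independent of $U$ together with all the answers.

For $r=1$ these are the conditions of [7]. Requests may repeat, so database-privacy remains a constraint when $r>K$.

**Definition 1.** The *total secrecy rate* $\rho(r)$ is the infimum of $H(S)$ over all numbers of stripes and all schemes for $r$ sessions.

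**Definition 2** ([14]). The *omniscience rate* $\Omega$ of the storage is the minimum of $\sum_nR_n$ subject to
$$\sum_{n\in\mathcal B}R_n\ge H(W\mid D_{\mathcal B^c})\qquad\text{for all }\mathcal B\subsetneq[1:N].\tag{1}$$

The choice $R_n=H(D_n\mid D_{[1:n-1]})$ satisfies (1), so $\Omega\le K$. For MDS storage the right side of (1) is $K\max\{0,1-|\mathcal B^c|/M\}$. Equal rates $R_n=\frac{K(M-1)}{M(N-1)}$ are then feasible, and summing the constraints with $|\mathcal B^c|=1$ shows that they are optimal. Hence
$$\Omega=\frac{N(M-1)}{M(N-1)}\,K\qquad\text{for MDS storage.}$$

## III. Main Result

**Theorem 1.** *For every linear storage code and every $r$,*
$$\frac{T}{N-T}\,r\le\rho(r)\le\frac{T}{N-T}\,r+\Omega .$$
*If $r\ge4K$ and $p=\lfloor\log_2(r/K)\rfloor-1$, then also*
$$\rho(r)\ge\frac{T}{N-T}\,r+\Omega-2N^3-\frac{6N^4K}{\sqrt p}.\tag{2}$$
*In particular, for MDS storage with $N$ fixed, as $K\to\infty$ and $r/K\to\infty$,*
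$$\rho(r)=\frac{T}{N-T}\,r+\left(\frac{N(M-1)}{M(N-1)}+o(1)\right)K .$$

The optimal recurring cost can be had without any increase in download over [7].

**Theorem 2.** *For GRS storage with $N\ge M+T$ and every $r$, there is a scheme in which each user downloads $\frac{N}{N-M-T+1}$ file lengths and*
$$H(S)=\frac{T}{N-T}\,r+K .$$

The last theorem gives two situations in which the threshold of [7] must still be paid for every retrieval.

**Theorem 3.** *Consider MDS storage with $N\ge M+T$.*

*(a) For every $r$, every linear scheme has $H(S)\ge\frac{M+T-1}{N-M-T+1}\,r$.*

*(b) For $r\le K$, every scheme has*
$$H(S)\ge\left(1-\frac{N^2r}{K-r+1}\right)\frac{M+T-1}{N-M-T+1}\,r .$$

*Remark:*

1. For a $(14,10)$ Reed–Solomon code with $T=2$, repeating the scheme of [7] costs $\frac{11}{3}r$, while Theorem 2 costs $\frac16r+K$. The recurring cost falls by a factor of 22, and the total is smaller once $r>2K/7$. Here $\Omega=\frac{63}{65}K$, so the one-time cost is also nearly optimal in the regime of Theorem 1.

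2. Theorem 1 does not need $N\ge M+T$. Its scheme sends each user an extra string of length $\Omega$, which is the same in all sessions. If that string can be posted once, every retrieval runs at rate $1-T/N$.

3. The answers in both of our schemes are linear functions of $(D_n,S)$. They escape Theorem 3(a) because the coefficients applied to $S$ depend on the query.

4. We do not determine $\rho(r)$ when $r$ is proportional to $K$, nor the least one-time cost at the download of Theorem 2. The converses do not cover users who coordinate their queries, or nodes whose answers depend on earlier queries.

## IV. Converse

All entropies in this section are conditioned on $U$. We also relabel the sessions, the nodes and the files by independent uniformly random permutations, and condition on these. Every entropy is then an average over labelings and is unchanged when labels are permuted. An inequality that holds for each labeling holds for the averages.

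An omitted node index stands for all nodes, and $A_{-i}$ denotes the answers of all sessions other than $i$.

**Lemma 4.** *Let $U_i$ be independent of $(X,W,S,(U_{i'})_{i'\ne i})$, and let $|\mathcal T|\le T$. Then $H(X,A^{[k]}_{i,\mathcal T})$ does not depend on $k$.*

*Proof:* For a fixed value of $U_i$, this entropy is determined by the queries sent to $\mathcal T$. Their distribution does not depend on $k$. ∎

By taking differences, Lemma 4 extends to conditional entropies and mutual informations that involve the session-$i$ answers of at most $T$ nodes.

**Lemma 5.** *Let $A_{[1:r]}$ be the answers to requests that form the set $\mathcal K$. The files outside $\mathcal K$ are independent of $(A_{[1:r]},W_{\mathcal K},U)$, and $H(A_{[1:r]}\mid W_{\mathcal K})\le H(S)$.*

*Proof:* The answers and $U$ determine $W_{\mathcal K}$, so the first claim is database-privacy. It gives $H(A_{[1:r]}\mid W_{\mathcal K})=H(A_{[1:r]}\mid W)\le H(S)$. ∎

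### A. Many retrievals

In this subsection all users request file 1 unless a superscript says otherwise. All entropies and independence statements are also conditioned on $W_1$. Put
$$E=H(S)-rTd,\qquad f(j)=H(A_{[1:j],1})-jd .$$
We must show that $E\ge0$, and that $E$ is nearly $\Omega$ or more when $r$ is large.

**Lemma 6.** *For every session $i$ and every $n\le T$,*
$$H(A_{i,n}\mid A_{i,[1:n-1]},A_{-i})\ge d.\tag{3}$$
*Moreover,*
$$0=f(0)\le f(1)\le\dots\le f(r)\le E,\tag{4}$$
*and $I(A_{\mathcal I};A_{\mathcal J})\le E$ for disjoint sets of sessions $\mathcal I,\mathcal J$.*

*Proof:* By correctness, Lemma 4 and Lemma 5, in that order,
$$H(A_i^{[2]}\mid A^{[2]}_{i,[1:T]},A_{-i})\ge H(W_2\mid A^{[2]}_{i,[1:T]},A_{-i})=H(W_2\mid A_{i,[1:T]},A_{-i})=1 .$$
By symmetry among the nodes, $H(A^{[2]}_{i,n}\mid A^{[2]}_{i,[1:n-1]},A_{-i})$ is nonincreasing in $n$. Its last $N-T$ values sum to at least 1, so each of its first $T$ values is at least $d$. Lemma 4 now gives (3).

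The case $n=1$ of (3) shows that $f$ is nondecreasing. The cases $n\in[2:T]$ and the chain rule give
$$H(S)\ge H(A_{[1:r],[1:T]})\ge H(A_{[1:r],1})+r(T-1)d,$$
which says $f(r)\le E$. Finally,
$$H(S)\ge H(A_{[1:r]})=I(A_{\mathcal I};A_{\mathcal J})+H(A_{\mathcal I}\mid A_{\mathcal J})+H(A_{\mathcal J}\mid A_{\mathcal I})+H(A_{[1:r]}\mid A_{\mathcal I},A_{\mathcal J}).$$
By (3), every session contributes at least $Td$ to the last three terms. ∎

Since $E\ge0$, the first lower bound of Theorem 1 follows.

To prove (2), we isolate the information that a node repeats from session to session. We then show that this information lets every node recover almost the whole database.

Fix $j\le r/4$ and put $\theta=f(2j)-f(j)$. Let
$$V=A_{[1:j]},\qquad X=A_{[j+1:2j]},\qquad Y=A_{[2j+1:3j]},$$
and let $V_n,X_n,Y_n$ be the parts sent by node $n$. For each $n$, use new independent randomness to draw $Z_n$ from the conditional distribution of $A_{[3j+1:4j],n}$ given $(X_n,Y_n,W_1,U)$. Write $Z=Z_{[1:N]}$. This construction has three properties.

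- **(P1)** $(X_n,Y_n,Z_n)$ is distributed as the answers of node $n$ in three disjoint blocks of $j$ sessions.
- **(P2)** Given $(W,S)$, the $Z_n$ are independent. The distribution of $Z_n$ depends only on $(X_n,Y_n)$, which is a function of $(D_n,S)$.
- **(P3)** Drawing $Z$ does not involve $U_1,\dots,U_j$, so Lemma 4 applies to these sessions in the presence of $Z$. By Lemma 5, $W_2$ is independent of $(Z,A_{[1:r]})$.

The next lemma shows that $Z$ carries little more than $E$ file lengths of information, yet predicts a node's answers almost optimally.

**Lemma 7.** *We have $I(Z;W,S)\le E+2N\theta$ and $H(V_n\mid Z_n)\le jd+3\theta$.*

*Proof:* For three disjoint blocks of one node's answers, the mutual information of two given the third is
$$2f(2j)-f(j)-f(3j)\le\theta,\tag{5}$$
by (4). From (P2), (P1) and (5),
$$I(Z;Y\mid X)\le\sum_n\big[H(Z_n\mid X_n)-H(Z_n\mid X_n,Y_n)\big]\le N\theta .$$
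Likewise $I(Z;X\mid Y)\le N\theta$. Hence, by Lemma 6,
$$
\begin{aligned}
I(Z;W,S)&=I(Z;Y)+I(Z;X\mid Y)\\
&\le I(X;Y)+I(Z;Y\mid X)+I(Z;X\mid Y)\le E+2N\theta .
\end{aligned}
$$

For the second claim, (P1) gives $I(Z_n;Y_n)=I(X_n;Y_n)$. Therefore
$$
\begin{aligned}
I(V_n;Y_n\mid Z_n)&\le I(X_n,V_n,Z_n;Y_n)-I(Z_n;Y_n)\\
&=I(V_n;Y_n\mid X_n)+I(Z_n;Y_n\mid X_n,V_n).
\end{aligned}
$$
The last term is at most $I(Z_n;Y_n,V_n\mid X_n)$, which equals $I(Z_n;Y_n\mid X_n)$ by (P2). So $I(V_n;Y_n\mid Z_n)\le2\theta$ by (5), and
$$H(V_n\mid Z_n)\le H(V_n\mid Y_n)+2\theta=jd+3\theta .\qquad∎$$

**Lemma 8.** *For every $s\in[1:j]$,*
$$H(W\mid Z,D_1,S)\le1+N(s+3\theta)+\frac{3N^2K\theta}{s}.$$

*Proof:* Write $H(V_n\mid Z_n)=\sum_{i\le j}H(A_{i,n}\mid A_{[1:i-1],n},Z_n)$. Given $A_{-i}$, the variable $Z$ is independent of $A_i$, so every term is at least $d$ by (3). Put $\eta=3\theta/s$. By Lemma 7 there is an $i\le s$ with
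$$H(A_{i,n}\mid A_{[1:i-1],n},Z_n)\le d+\eta,\qquad H(A_{[1:i]}\mid Z)\le N(sd+3\theta).\tag{6}$$
By symmetry, the same $i$ serves for all $n$.

Let $B=(Z,A_{[1:i-1]})$. Applying Lemma 4 to each node gives $H(A_i^{[2]}\mid B)\le N(d+\eta)$. These answers determine $W_2$, which is independent of $B$. Since $Nd-1=Td$,
$$H(A_i^{[2]}\mid B,W_2)\le Td+N\eta .$$
On the other hand, Lemma 4, (P3) and (3) give
$$H(A^{[2]}_{i,[1:T]}\mid B,W_2)=H(A_{i,[1:T]}\mid B)\ge Td .$$
Subtracting, $H(A_i^{[2]}\mid A^{[2]}_{i,[1:T]},B,W_2)\le N\eta$.

Now let $B'=(B,W_2,D_1,S)$. This determines the answer of node 1 to any query, so for every $n>T$,
$$H(A^{[2]}_{i,n}\mid A^{[2]}_{i,[2:T]},B')\le N\eta .$$
The session-$i$ answers of only $T$ nodes appear here. By Lemma 4, the same bound holds for every request $k$. Summing over $n>T$ and using correctness,
$$H(W_k\mid A^{[k]}_{i,[2:T]},B')\le N^2\eta .$$
A further use of Lemma 4 changes the request back to file 1. Summing over $k$ gives $H(W\mid A_i,B')\le KN^2\eta$. Therefore
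$$H(W\mid Z,D_1,S)\le H(W_2)+H(A_{[1:i]}\mid Z)+KN^2\eta .$$
The claim follows from (6) and $d\le1$. ∎

*Proof of (2):* First fix a labeling, and put
$$\xi=\sum_nH(W\mid Z,D_n,S),\qquad R_n=H(Z_n\mid Z_{[1:n-1]})-H(Z_n\mid W,S).$$
By (P2), $\sum_nR_n=I(Z;W,S)$. Let $\mathcal B$ be a nonempty proper set of nodes. Given $(D_{\mathcal B^c},S)$, the variable $Z_{\mathcal B^c}$ is independent of $W$. Hence
$$
\begin{aligned}
H(W\mid D_{\mathcal B^c})&\le\xi+I(Z_{\mathcal B};W\mid D_{\mathcal B^c},S,Z_{\mathcal B^c})\\
&\le\xi+H(Z_{\mathcal B}\mid Z_{\mathcal B^c})-\sum_{n\in\mathcal B}H(Z_n\mid W,S)\le\xi+\sum_{n\in\mathcal B}R_n .
\end{aligned}
$$
Removing the conditioning on $W_1$ raises the left side by at most 1. So the rates $R_n+1+\xi$ satisfy (1), and
$$\Omega\le I(Z;W,S)+N(1+\xi).$$
Averaging over labelings and applying Lemmas 7 and 8,
$$\Omega\le E+2N\theta+N+N^2\Big(1+N(s+3\theta)+\frac{3N^2K\theta}{s}\Big).\tag{7}$$

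Since $\Omega\le K$, we may assume $E\le K$. The $p$ values $j=K,2K,\dots,2^{p-1}K$ all satisfy $j\le r/4$. By (4), their values of $\theta$ sum to at most $E$, so one of them has $\theta\le K/p$.Take this $j$ and $s=\lceil K/\sqrt p\,\rceil\le j$. Then (7) and $N\ge2$ give
$$\Omega-E\le N+N^2+N^3+(2N+4N^3+3N^4)\frac K{\sqrt p}\le2N^3+\frac{6N^4K}{\sqrt p}.\qquad∎$$

### B. Linear schemes and few retrievals

As in [7], we use Han's inequality [20]: among $N$ random variables, the average entropy of a subset of size $t$ is at least $t/N$ times the joint entropy.

*Proof of Theorem 3(a):* Fix a labeling. Let $\mathcal V$ be the group of translations that preserve the joint distribution of all masks $S_{i,n}$. This distribution is uniform on each coset of $\mathcal V$, so $H(S)\ge\log|\mathcal V|$. Let $\mathcal V_i$ be the subgroup supported on session $i$. It suffices to prove $\log|\mathcal V_i|\ge t/(N-t)$ for each $i$.

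For a query tuple $x$ of session $i$, let $\alpha(x,w)$ be the unmasked answers when $W_2=w$ and all other files are zero. When all users request file 1, Lemma 5 shows that these vectors, concatenated over the sessions, lie in $\mathcal V$. The queries of session $i$ can be varied independently of the others. Hence
$$\alpha(x,w)-\alpha(x',w)\in\mathcal V_i\quad\text{for all possible queries }x,x'\text{ for file 1}.\tag{8}$$

Fix possible queries $x^1$ for file 1 and $x^2$ for file 2, and put $\beta(w)=\alpha(x^2,w)-\alpha(x^1,w)$. Translation by $\alpha(x^1,w)$ preserves the distribution of the masks of session $i$. If $\beta(w)\in\mathcal V_i$, then so does translation by $\alpha(x^2,w)$, and correctness forces $w=0$. Thus the group $\mathcal G=\mathcal V_i+\beta(\mathbb F_q^L)$ satisfies
$$\log|\mathcal G|=\log|\mathcal V_i|+1 .$$

Let $\mathcal N$ be a set of $t$ nodes, and suppose the encoding of $w$ vanishes on $M-1$ of them. By user-privacy, some query $x$ for file 1 agrees with $x^2$ on the other $T$. On $\mathcal N$, the vector $\beta(w)$ then agrees with $\alpha(x,w)-\alpha(x^1,w)$, which lies in $\mathcal V_i$ by (8).

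By the MDS property, such $w$ generate $\mathbb F_q^L$ as the $M-1$ nodes vary within $\mathcal N$. So $\mathcal G$ and $\mathcal V_i$ have the same projection onto $\mathcal N$. Han's inequality for a uniform element of $\mathcal G$ gives $\frac tN(\log|\mathcal V_i|+1)\le\log|\mathcal V_i|$, as required. ∎

*Proof of Theorem 3(b):* Let user $i$ request file $i$, and let $A_i$ now denote the resulting answers. Put $B=(W_{[2:r]},S)$ and
$$\Delta=H(A_1\mid A_{-1},B,W_1),\qquad \ell=I(W_1;A_{-1},A_{1,[1:t]}\mid B).$$
Lemma 5, the chain rule and symmetry give $H(S)\ge r\Delta$. By Han's inequality and correctness,
$$
\begin{aligned}
\Delta&\ge H(A_{1,[1:t]}\mid A_{-1},B)-I(W_1;A_{1,[1:t]}\mid A_{-1},B)\\
&\ge\frac tN\big(\Delta+1-I(W_1;A_{-1}\mid B)\big)-I(W_1;A_{1,[1:t]}\mid A_{-1},B)\\
&\ge\frac tN(\Delta+1)-\ell .
\end{aligned}
$$
Thus $\Delta\ge(t-N\ell)/(N-t)$, and it remains to bound $\ell$.

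The shares $w_1,\dots,w_M$ of $W_1$ at the first $M$ nodes are independent and determine $W_1$. Put $\mathcal M_m=[1:M]\setminus\{m\}$ and $\mathcal T_m=[1:t]\setminus\mathcal M_m$, so that $|\mathcal T_m|=T$. Then
$$\ell\le\sum_{m=1}^MI(w_m;A_{-1},A_{1,[1:t]}\mid w_{\mathcal M_m},B)\le\sum_{m=1}^MI(W_1;A_{-1},A_{1,\mathcal T_m}\mid D_{\mathcal M_m},B).$$
The second step holds because $(D_{\mathcal M_m},B)$ is independent of $w_m$ and determines the answers of $\mathcal M_m$.

By Lemma 4 and symmetry among the files, each term of the last sum is unchanged when $W_1$ is replaced by $W_k$ with $k>r$. These $K-r+1$ files are independent given $(D_{\mathcal M_m},B)$. Their mutual informations therefore sum to at most $H(A_{[1:r]}\mid B)\le1+H(S)$. Hence
$$\ell\le\frac{M(1+H(S))}{K-r+1}.$$
We may assume $H(S)\le rt/(N-t)$, and then $1+H(S)\le rN$. Since $M\le t$, we get $N\ell\le tN^2r/(K-r+1)$, which proves the claim. ∎

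## V. Achievability

Grouping $e$ stripes over $\mathbb F_q$ into one stripe over $\mathbb F=\mathbb F_{q^e}$ leaves the storage matrices unchanged. We may therefore work over an arbitrarily large extension field $\mathbb F$. In this section $L$ counts symbols of $\mathbb F$.

### A. The scheme of [7], [8]

We first recall the single-session scheme in the form we need.

**Storage:** Let $b=N-t$. A file has $b$ rows, each viewed as a polynomial of degree less than $M$. After removing its column multiplier, node $n$ holds the values of these polynomials at a point $\lambda_n$, and the points are distinct. Longer files are handled block by block.

**Queries:** For each $\tau\in[1:M]$, the user draws a vector $\pi_\tau$ of $Kb$ uniform polynomials of degree less than $T$. Node $n$ receives $\pi_\tau(\lambda_n)$. If $n-\tau+1\in[1:b]$, the unit vector of that row of the requested file is added first. Any $T$ nodes see uniform vectors.

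**Answers:** Let $a_n\in\mathbb F^M$ collect the inner products computed by node $n$. The contribution of $\pi_\tau$ to these is a polynomial of degree less than $t$, evaluated at $\lambda_n$.

Let $g_1,\dots,g_N\in\mathbb F^b$ be the columns of a parity-check matrix of the Reed–Solomon code formed by such polynomials. Any $b$ of them are independent. For each $\tau$, the syndrome therefore reveals each row $l$ of $W_k$ at the point $\lambda_{\tau+l-1}$. Every row is obtained at $M$ distinct points, so
$$\sum_ng_n\otimes a_n=\Theta W_k\tag{9}$$
for a fixed invertible matrix $\Theta$.

In the *masked* scheme of [7], the nodes add a uniform polynomial of degree less than $t$ for each $\tau$. Given $W$ and the user's randomness, the answers are then uniform among the solutions of (9). This costs $t/(N-t)$ file lengths of randomness, which is $T/(N-T)$ for replicated storage.

### B. The upper bound in Theorem 1

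**Storage:** Take a rational optimal solution of (1). Use enough stripes that $L/(N-T)$ and all $R_nL$ are integers. There are linear functions $F_n$ of $D_n$, of length $R_nL$, such that $F=F_{[1:N]}$ and any one $D_n$ determine $W$ [17]. We include the short proof.

Rado's theorem in its deficiency form [21] says that, for subspaces $E_1,\dots,E_m$, the largest rank of vectors $e_i\in E_i$ is
$$\min_{\mathcal I\subseteq[1:m]}\Big(m-|\mathcal I|+\dim\sum_{i\in\mathcal I}E_i\Big).$$
Apply it modulo the linear functionals stored at node $n$, listing the space of each other node $n'$ exactly $R_{n'}L$ times. Let $\mathcal B$ be the set of these other nodes having no copy in $\mathcal I$. By (1), the minimized expression is at least
$$L\sum_{n'\in\mathcal B}R_{n'}+L\,H(D_{\mathcal B^c}\mid D_n)\ge L\,H(W\mid D_n).$$
So node $n$ recovers $W$ whenever a certain nonzero polynomial in the coefficients of $F$ does not vanish. Over a large field, the $N$ conditions hold together.

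We obtain matrices with $W=\mathbf R_nD_n+\mathbf G_nF$ for all $n$.

**Node common randomness:** The nodes share one uniform pad $P$ of length $\Omega L$. They also share $r$ independent masks for the replicated case of Section V-A. Put $C=F+P$.

**Queries and answers:** The user sends the queries of the replicated scheme, so user-privacy holds. Node $n$ returns its part of $C$. It also runs the masked replicated scheme, using
$$\mathbf R_nD_n-\mathbf G_nP=W-\mathbf G_nC$$
in place of the database. The user knows $C$ and its own queries, so it can cancel the contribution of $\mathbf G_nC$. What remains are exactly the answers of the masked replicated scheme on $W$.

Given $W$ and $U$, the string $C$ is uniform and independent of these corrected answers. The corrected answers are independent across sessions, and their distributions depend only on the requested files. This proves correctness and database-privacy, with $H(S)=\Omega+rT/(N-T)$. ∎

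### C. Proof of Theorem 2

We retrieve a padded file without any mask, and cancel its pad within the same downloaded symbols. Only the cancelling term needs fresh randomness.

**Database:** Each file has $N-T$ blocks, so $L=bM(N-T)$. Equation (9) then holds with $a_n\in\mathbb F^{N-T}\otimes\mathbb F^M$ and an invertible $L\times L$ matrix $\Theta$.

Choose $(N-T)\times b$ matrices $\mathbf J_n$ such that the square matrix $[\,g_n\otimes\mathbf J_n\,]_{n\in\mathcal N}$ is invertible for every set $\mathcal N$ of $N-T$ nodes. To see that this is possible, consider one set $\mathcal N$. Give its $m$th node the unit vectors $m,\dots,m+b-1$, taken modulo $N-T$, as columns. Each unit vector is then paired with $b$ distinct, hence independent, vectors $g_n$. So each determinant is a nonzero polynomial in the entries of the $\mathbf J_n$, and over a large field all can be made nonzero together.

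For $c=(c_1,\dots,c_N)$ with $c_n\in\mathbb F^{bM}$, define
$$\Psi(c)=\sum_ng_n\otimes(\mathbf J_n\otimes\mathbf I_M)c_n\in\mathbb F^L .$$
Restricted to any $N-T$ nodes, $\Psi$ is a bijection. Its kernel $\mathcal Z$ therefore has dimension $TbM$ and projects bijectively onto the coordinates of any $T$ nodes. Fix a linear map $\Gamma$ with $\Psi\Gamma=\Theta$.

**Node common randomness:** The nodes share independent uniform pads $P_1,\dots,P_K\in\mathbb F^L$. For each session $i$ they also share an independent uniform $\zeta_i\in\mathcal Z$. Thus $H(S)=K+rT/(N-T)$. Each node can compute its share of $C_j=W_j+P_j$.

**Queries:** To request file $k$, the user sends the queries of Section V-A. It also draws independent uniform linear maps $\Lambda_j:\mathbb F^L\to\mathcal Z$ for $j\in[1:K]$. Node $n$ receives its own block of rows of $\Lambda_k+\Gamma$, and of $\Lambda_j$ for each $j\ne k$. Any $T$ nodes see uniform matrices, so user-privacy holds.

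**Answers:** Node $n$ computes its unmasked answer $a_n$ on the database $C_{[1:K]}$. It also computes its block $c_n$ of
$$c=\Gamma P_k+\sum_j\Lambda_jP_j+\zeta_i ,$$
and returns
$$A_{i,n}^{[k]}=a_n-(\mathbf J_n\otimes\mathbf I_M)c_n .$$
The download is $NM(N-T)=NL/b$ symbols. By (9),
$$\sum_ng_n\otimes A^{[k]}_{i,n}=\Theta C_k-\Theta P_k=\Theta W_k ,$$
so the user recovers $W_k$.

For database-privacy, give the users $C_{[1:K]}$ and the vectors $c$ of all sessions. Together with $U$, these determine all the answers. Given $W$ and $U$, the padded database $C_{[1:K]}$ is uniform. Given $C_{[1:K]}$ as well, the vectors $c$ are independent across sessions, and that of session $i$ is uniform on
$$\Gamma(C_{k_i}-W_{k_i})+\mathcal Z .$$
The distribution of this enlarged view depends on $W$ only through the requested files. ∎
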